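# Metastable states beyond the cavity solutions near the dynamical transition of random $k$-XORSAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the zero-temperature metastable states of random $k$-XORSAT, $k\ge3$, in the satisfiable phase $\alpha<\alpha_{\rm c}$. A state must be stable against $L$ spin flips, where $L\to\infty$ and $L=o(N)$. Below the dynamical threshold $\alpha_{\rm d}$ no state has positive energy density. For $\alpha_{\rm d}<\alpha<\alpha_{\rm c}$, all but an exponentially small fraction of the states lie above a positive energy density that depends only on $k$. At small energy density $e$, the complexity falls below an explicit function by an amount of exact order $e^2/(\sqrt{\alpha-\alpha_{\rm d}}+\sqrt e)$.

We also consider the zero-temperature cavity equations with finitely many steps of replica symmetry breaking, positive ordered Parisi parameters, and integer or non-integer fields. Every solution has energy $O((\alpha-\alpha_{\rm d})^{k/(2k-2)})$, uniformly in the number of steps. Close to $\alpha_{\rm d}$, almost all metastable states therefore lie above all these solutions.

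## I. Introduction

The energy landscape of a mean-field glass is usually summarized by its complexity $\Sigma(e)$, the exponential growth rate of the number of metastable states with energy density $e$. The one-step replica-symmetry-breaking (1RSB) cavity method [2] predicts a curve that ends at a threshold energy $e_{\rm d}$. Above a lower value, the Gardner energy $e_{\rm G}$, this calculation is unstable. The usual proposal is to describe the higher states by further steps of replica symmetry breaking [3].

Montanari, Parisi and Ricci-Tersenghi [1] located this instability for random $k$-SAT and $k$-XORSAT and related it to the appearance of non-integer cavity fields. For $k$-XORSAT they expanded around the dynamical transition and obtained
$$e_{\rm G}\propto\alpha-\alpha_{\rm d},\qquad e_{\rm d}\propto(\alpha-\alpha_{\rm d})^{1/2}.\tag{1}$$
They noted that the second law cannot be checked by population dynamics. In this picture, the band of metastable states shrinks to zero energy as $\alpha\downarrow\alpha_{\rm d}$.

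Here we ask whether the landscape itself behaves in this way. What lies above the energies (1), and does some level of the cavity hierarchy describe it? We obtain three answers for $k$-XORSAT with $\alpha<\alpha_{\rm c}$.

1. The band does not shrink. Its upper edge jumps at $\alpha_{\rm d}$ from zero to at least a positive constant.
2. The scale of $e_{\rm G}$ is visible in the true complexity. At $e\sim\alpha-\alpha_{\rm d}$, a correction of order $e^2/\sqrt{\alpha-\alpha_{\rm d}}$, predicted in [1], crosses over to one of order $e^{3/2}$.
3. Every solution of the cavity equations with positive ordered Parisi parameters has energy $O((\alpha-\alpha_{\rm d})^{k/(2k-2)})$, for any finite number of steps and any real fields. Close to $\alpha_{\rm d}$ no such solution reaches the square-root law in (1), and none reaches the energies of most states.

At zero energy, the states of $k$-XORSAT are well understood [4–7]. At positive energy, stability against several flips was introduced in [8]. The questions of how the number of flips should grow with $N$, and what is then counted, were raised in [2, 9]. Our bounds hold for every diverging sublinear choice.

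The closest rigorous results at positive energy are those of Kaski [10] and of Placke *et al.* [11]. They use expansion to produce exponentially many local minima with extensive barriers, and [11] bounds their entropy from below. Such arguments give no uniform estimate near $\alpha_{\rm d}$, where the expansion of the core degenerates. Sommers and Huse [12] built high-energy valleys of a Tanner code on a tree. Their numerics suggest that the highest ones have only small barriers on closed graphs, and they ask how high a minimum with extensive barriers can lie. Atypical frozen solutions of constraint satisfaction problems were studied in [13].

Our results do not concern equilibrium. There the Gardner instability is established for regular MAX-NAE-SAT with large $k$ [14], and the full hierarchy has been shown to be exact in several diluted models [15].

In Sec. II we define the states, state the counting theorems and describe the structure of the core. The theorems are proved in Sec. III. Section IV deals with the cavity equations, and Sec. V collects the conclusions. Estimates on the random graph are deferred to Appendices A and B.

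## II. The general approach

### A. Definitions and main results

Fix $k\ge3$. Each of the $M=\lfloor\alpha N\rfloor$ clauses is an independent, uniformly random, ordered $k$-tuple of distinct variables. The Hamiltonian is
$$H(\sigma)=\sum_{a=1}^M\Big(1-J_a\prod_{i\in\partial a}\sigma_i\Big),\qquad J_a=\pm1 .$$
In binary variables $x\in\mathbb F_2^N$, the violated clauses form the vector $y(x)=Ax+b$, and $H=2|y|$.

Two configurations are *$L$-neighbors* if they differ in at most $L$ spins. Split each level set of $H$ into connected components for this relation. A component is an *$L$-state* if none of its members has an $L$-neighbor of lower energy. These are the local ground states of [2], with degenerate configurations grouped together. We write $\mathcal N_L(e)$ for the number of $L$-states with $w=\lfloor eN/2\rfloor$ violated clauses. Throughout, $L\to\infty$ and $L=o(N)$.

The threshold $\alpha_{\rm d}$ is the minimum over $\lambda>0$ of
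$$\alpha(\lambda)=\frac{\lambda}{k(1-{\rm e}^{-\lambda})^{k-1}}.\tag{2}$$
For $\alpha>\alpha_{\rm d}$, let $\lambda$ be the largest solution of $\alpha(\lambda)=\alpha$, and set
$$\Sigma_0=\big[1-(1+\lambda){\rm e}^{-\lambda}-\alpha(1-{\rm e}^{-\lambda})^k\big]\log2,\qquad \nu=\alpha(1-{\rm e}^{-\lambda})^k-\tfrac12\lambda^2{\rm e}^{-\lambda}.$$
The satisfiability threshold $\alpha_{\rm c}$ is the zero of $\Sigma_0$. Finally, let $\psi(q)=-q\log q-(1-q)\log(1-q)$ and
$$R(e,\alpha)=\frac{e^2}{\sqrt{\alpha-\alpha_{\rm d}}+\sqrt e}.$$

The positive constants $c,C$, and those implicit in $\asymp$, depend only on $k$. The symbols $O(N)$ and $o(N)$ may depend on $\alpha$ and $e$. "With high probability" (w.h.p.) refers to the graph as $N\to\infty$. Theorems 1 and 2 hold simultaneously for all choices of the $J_a$.

**Theorem 1.** *There is $e_*=e_*(k)>0$ such that, for $\alpha_{\rm d}<\alpha<\alpha_{\rm c}$ and $0<e\le e_*$, w.h.p.*
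$$cR(e,\alpha)\ \le\ \Sigma_0+\nu\,\psi\Big(\frac e{2\nu}\Big)-\frac1N\log\mathcal N_L(e)\ \le\ CR(e,\alpha).\tag{3}$$
*The same bounds hold if we count only states from which every single-flip path to a lower energy must first climb by $b_0N$, for a suitable $b_0=b_0(k,\alpha,e)>0$.*

**Theorem 2.** *For $\alpha<\alpha_{\rm d}$, w.h.p. there are ${\rm e}^{o(N)}$ $L$-states, and all have energy $o(N)$. There is $e_1=e_1(k)>0$ such that, for $\alpha_{\rm d}<\alpha<\alpha_{\rm c}$, w.h.p. all but an exponentially small fraction of the $L$-states have energy at least $e_1N$.*

For comparison, the 1RSB expansion in Appendix B of [1] reads
$$\Sigma(e)=\Sigma_0+\frac e2\log\frac{2\nu}e+\frac e2-\frac{\phi_2}{4\nu^2}e^2+\cdots,$$
where $\phi_2$ diverges as $(\alpha-\alpha_{\rm d})^{-1/2}$. Theorem 1 confirms the first three terms. Near $\alpha_{\rm d}$ it also confirms the order of the fourth, as long as $e\lesssim\alpha-\alpha_{\rm d}$. At larger energies the fourth term is replaced by one of order $e^{3/2}$.

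### B. The core and its blocks

One round of leaf removal deletes every clause containing a variable that belongs to no other remaining clause. The clauses that are never deleted, together with their variables, form the *core*. Let it have $M_{\rm co}$ clauses and $N_{\rm co}$ variables. We use the following known facts, valid for $\alpha\ne\alpha_{\rm d}$.

**(F1)** [6, 7, 16] If $\alpha<\alpha_{\rm d}$, then $M_{\rm co}=o(N)$ w.h.p. If $\alpha>\alpha_{\rm d}$, then $M_{\rm co}/N\to\alpha(1-{\rm e}^{-\lambda})^k$, and the fraction of variables of core degree $d\ge2$ tends to ${\rm e}^{-\lambda}\lambda^d/d!$, in probability. For each $\epsilon>0$, a bounded number of rounds w.h.p. deletes all but $\epsilon N$ of the non-core clauses.

**(F2)** [6, 7] Given its degrees, the core is a uniform matching between the edges of its variables and the $kM_{\rm co}$ positions (*slots*) in its clauses, conditioned on no clause containing a variable twice. This event has probability bounded away from zero. We may therefore ignore the conditioning when proving that a property holds w.h.p.

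**(F3)** [17] For $\alpha<\alpha_{\rm c}$, the system with random $b$ is w.h.p. satisfiable. Since this has conditional probability $2^{{\rm rank}A-M}$, the matrix $A$ has rank $M$ w.h.p.

We also use that the degrees, being binomial, satisfy $\sum_i2^{d_i}=O(N)$ w.h.p.

Let now $\alpha_{\rm d}<\alpha<\alpha_{\rm c}$. By (F1), $(N_{\rm co}-M_{\rm co})\log2=N\Sigma_0+o(N)$.

Regard each variable of core degree two as a link between its two core clauses. We call the connected components of this graph *blocks*. Let $n$ be their number, and $|B|$ the number of clauses in block $B$. A slot is *free* if no link occupies it. Block $B$ has $m_B$ free slots, and $D=\sum_Bm_B$.

Let $\mathcal V$ be the set of variables of core degree at least three. By (F2), given the blocks, the $D$ core edges of $\mathcal V$ are matched uniformly with the free slots. Set
$$f=\frac\lambda{{\rm e}^\lambda-1},\qquad \delta=1-(k-1)f .$$

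**Lemma 1.** *We have $\nu\asymp1$ and $\delta^2\asymp\alpha-\alpha_{\rm d}$. W.h.p. $n=\nu N+o(N)$, $D\asymp N$ and $\sum_B|B|^2=O(N)$, and the blocks that are not trees contain $o(N)$ clauses. The fraction of free slots lying in tree blocks with $j$ clauses tends in probability to $\pi_j$, where*
$$\sum_j\pi_j=1,\qquad \pi_j\asymp j^{-3/2}{\rm e}^{-Ij},\qquad I\asymp\delta^2 .\tag{4}$$

The proof is in Appendix A. From now on we write
$$p=e/\nu,\qquad \chi=\min(\delta^{-1},p^{-1/2}),\qquad\text{so that}\quad R\asymp p^2\chi .$$
We take $e_*$ small enough that $p$ is small. In particular $\chi\ge1$.

The picture behind (3) is as follows. A violated clause moves freely inside its block, so to first approximation a state is specified by a set of violated blocks. This gives the term $\nu\psi$. Two violations attached to a common block $B$ interact, which costs an entropy of order $(p\,m_B)^2$ per block. The sum over blocks is cut off at size $\delta^{-2}$ by the graph, or at size $1/p$, where the interaction saturates. By (4) the total is $p^2\chi N$.

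## III. Evaluation of the complexity

### A. Upper bound

**Moves outside the core.** For each deleted clause $a$, choose a variable that belonged to no other remaining clause when $a$ was deleted. Call it the pivot of $a$. Distinct clauses have distinct pivots, and the other clauses containing the pivot of $a$ were deleted in earlier rounds.

Define $\zeta_a\in\mathbb F_2^N$ recursively as the unit vector of the pivot plus the sum of $\zeta_{a'}$ over those other clauses. Flipping $\zeta_a$ changes the status of $a$ and of no other clause. For a variable $i$, let $\zeta_i$ be its unit vector plus the sum of $\zeta_a$ over the deleted clauses containing $i$. Flipping $\zeta_i$ changes exactly the core clauses of $i$.

Call a vector *light* if its weight is at most $\sqrt L$. If $a$ is deleted within $t$ rounds, then $\zeta_a$ is supported within distance $2t$ of $a$ in the factor graph. Balls of fixed radius have bounded mean size. By (F1), all but $o(N)$ of the vectors $\zeta_a$ and $\zeta_i$ are therefore light w.h.p.

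If $i$ is neither a core variable nor a pivot, then $\zeta_i\in\ker A$. These $(N-N_{\rm co})-(M-M_{\rm co})$ vectors are independent, because $\zeta_i$ is supported on $i$ and on pivots. Flipping a light one does not change the state. Since $\dim\ker A=N-M$, for each $y$ we obtain
$$\#\{L\text{-states containing some }x\text{ with }y(x)=y\}\le2^{N_{\rm co}-M_{\rm co}+o(N)} .\tag{5}$$

**Hubs.** Let $t_0=3\lceil\chi^2\rceil$. A *hub* is a tree block with between $t_0$ and $2t_0$ clauses. A clause $a$ is *special for the hub $B$* if the following hold:

- $\{a\}$ is a block;
- the first variable of $a$ has core degree three;
- the two other core edges of that variable end in $B$ and in a tree block with two clauses, which we call the *partner* of $a$.

A clause is special for at most one hub. Let $j_B$ be the number of special clauses of $B$.

A free slot of a hub leads to a special clause with limiting probability $\beta=2\theta_3\pi_1\pi_2/k\ge c$. Here $\theta_3$ is the fraction of the $D$ edges that belong to variables of core degree three. Two slots do so with limiting probability $\beta^2$. Exchanging two pairs of the matching changes $\sum_Bj_B(j_B-1)$ by a bounded amount, so this sum is within $o(N)$ of its mean w.h.p. [18]. Since $It_0\le C$, Eq. (4) gives
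$$\sum_{\rm hubs}j_B(j_B-1)\ge cN\sum_{j=t_0}^{2t_0}j\pi_j\ge c\chi N .\tag{6}$$

**Choice of a representative.** Call a block *spoiled* if it has more than $\sqrt L/10$ clauses, or if one of its clauses contains a variable $i$ whose $\zeta_i$ is not light. Let $\mathcal X$ consist of:

- the deleted clauses whose $\zeta_a$ is not light;
- the clauses of spoiled blocks;
- the special clauses whose hub or partner is spoiled.

The bounds $\sum d_i^2=O(N)$ and $\sum|B|^2=O(N)$, with the Cauchy–Schwarz inequality, give $|\mathcal X|=o(N)$.

Choose a root clause in each block. In each $L$-state, pick a configuration that minimizes the number $\Phi$ of violated core clauses that are special or are not roots. We claim that, outside $\mathcal X$, this configuration violates only roots, and at most one special clause of each hub.

A violated deleted clause is excluded, because flipping $\zeta_a$ would lower the energy.

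Suppose that a core clause $a$ other than a root is violated. Flip the sum of the $\zeta_i$ along a path of links from $a$ to the root. This changes only $a$ and the root, which is not special. Either the energy decreases, or we stay in the same state and $\Phi$ decreases. Both are impossible.

Suppose that two special clauses $a,a'$ of one hub are violated, and let $i,i'$ be their first variables. Flip $\zeta_i+\zeta_{i'}$. Cancel the two changes in the hub along a path of links, and move the changes in the partners to their roots. The whole move flips at most $L$ spins. It repairs $a$ and $a'$ and changes at most two other clauses, which are roots and are not special. Again either the energy or $\Phi$ decreases. This proves the claim.

**Counting.** Discard the special clauses in $\mathcal X$, which does not affect (6). Put $z=p/(2-p)$. Summing over the vectors $y$ allowed by the claim,
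$$\sum_yz^{|y|}\le(1+z)^{n+|\mathcal X|}\prod_{\rm hubs}\frac{1+j_Bz}{(1+z)^{j_B}} .$$
We have $j_Bz\le2kt_0z\le C$ and $(1+z)^j\ge1+jz+\binom j2z^2$. Each factor in the product is thus at most $\exp[-cj_B(j_B-1)z^2]$.

Moreover $z\le1$, and $z^{-w}(1+z)^n=\exp[N\nu\psi(e/2\nu)+o(N)]$. With (5) and (6), the number of $L$-states with *at most* $w$ violated clauses is bounded by
$$\exp\big\{N\big[\Sigma_0+\nu\psi(e/2\nu)-cp^2\chi\big]\big\}.\tag{7}$$
This gives the first inequality in (3).

### B. Lower bound

**Reduction to blocks.** Let $\xi$ be the restriction of $x$ to $\mathcal V$. The parity of the number of violated clauses in a block depends only on $\xi$. The set of odd blocks is therefore an affine function $Y(\xi)=\tilde A\xi+\tilde b$.

We always have $|y(x)|\ge|Y(\xi)|$, and every $\xi$ has an extension with equality. To find one, use the links to move all violations to the roots, and then use the $\zeta_a$ to repair the deleted clauses.

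The rows of $\tilde A$ are sums of disjoint sets of rows of $A$, and these sums vanish outside $\mathcal V$. By (F3), $\tilde A$ has rank $n$. Each set of blocks thus equals $Y(\xi)$ for exactly
$$2^{|\mathcal V|-n}={\rm e}^{N\Sigma_0+o(N)}\tag{8}$$
values of $\xi$. We shall find many sets $Y$ for which all these $\xi$ are strict local minima of $|Y(\xi)|$.

**Trees.** As in the analysis of LP decoding [19], we test optimality on tree-shaped moves. A *bond* is a pair of edges of variables of $\mathcal V$ that end in the same block. We view it as joining those variables, which may coincide.

A *tree* $T$ is a set of $s\ge1$ variables of $\mathcal V$ together with $s-1$ disjoint bonds that connect them. The other core edges of these variables are its *legs*. All degrees are at least three, so the number of legs satisfies $\ell\ge s+2$. Given a set $Y$ of blocks, put
$${\rm cost}(T)=\#\{\text{legs ending outside }Y\}-\#\{\text{legs ending in }Y\}.$$

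**Lemma 2.** *For $\epsilon,\gamma_1\in(0,1)$ there is $\gamma>0$ such that w.h.p. every nonempty $S\subset\mathcal V$ with $|S|\le\gamma N$ has at most $\gamma_1N$ edges and carries fewer than $(1+\epsilon)|S|$ disjoint bonds. For fixed $s_0$, w.h.p. only $o(N)$ blocks are adjacent to a set $S$ with $0<|S|<s_0$ that carries $|S|$ disjoint bonds.*

Let $t=\epsilon_0/p$, where the small constant $\epsilon_0=\epsilon_0(k)$ is fixed in Appendix B. A block is *small* if $|B|\le t$, and *large* otherwise. A tree is *thin* if all its bonds lie in small blocks. Define $\eta$ by $p^{-\eta/2}=2$. We take $e_*$ so small that $t\ge1$ and $\eta\le1/4$.

A *witness* consists of a thin tree with $\ell\le\gamma_1N$ legs, of $g\in\{0,1,2\}$ marked legs ending in large blocks, and of
$$v=\big\lceil\tfrac12(\ell-g-\lfloor\eta\ell\rfloor)\big\rceil\ge1$$
marked legs ending in small blocks. It *occurs* for $Y$ if these $v$ legs all end in $Y$. Let $\mathbb P_p$ be the law under which each block belongs to $Y$ independently with probability $p$.

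**Lemma 3.** *For a suitable $\epsilon_0(k)$ and small enough $\gamma_1=\gamma_1(k,\alpha,e)>0$, w.h.p. there are at most $Cp\chi N$ large blocks, and*
$$\sum_{\rm witnesses}\mathbb P_p(\text{the witness occurs})\le Cp^2\chi N .$$

Both lemmas are proved in Appendix B. Apply Lemma 2 with $\epsilon=\eta^2/16$ and $s_0=16/\eta^2$. We call $Y$ *admissible* if it contains no large block, contains none of the $o(N)$ blocks of Lemma 2, and no witness occurs for it.

**Lemma 4.** *On the event of Lemma 2, suppose that $Y(\xi)$ is admissible. If $\xi'$ differs from $\xi$ on a set $S$ with $|S|\le\gamma N$, then*
$$|Y(\xi')|\ge|Y(\xi)|+\tfrac14\eta^2|S| .\tag{9}$$

*Proof.* All trees below have at most $\gamma_1N$ edges. Consider first a thin tree with at least $g\le2$ legs in large blocks. It has at most $v-1$ legs in $Y$, so
$${\rm cost}(T)\ge g+1+\lfloor\eta\ell\rfloor .\tag{10}$$

We next show that every tree satisfies
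$${\rm cost}(T)\ge\eta^2\ell/2 .\tag{11}$$
For a thin tree this follows from (10). Otherwise, open all bonds lying in large blocks. This splits $T$ into at least two thin trees $T_i$, with $\ell_i$ legs, which are themselves arranged as a tree. Each opened bond creates two legs outside $Y$. Hence
$${\rm cost}(T)=2+\sum_i({\rm cost}(T_i)-2).$$

Call $T_i$ *inner* if it meets at least two opened bonds, and an *end* otherwise. By (10), an inner piece contributes at least $\eta\ell_i$ to the sum, and an end contributes at least $\max(0,\eta\ell_i-1)$. Let $\Lambda$ be the total number of legs of the inner pieces. There are at most $\Lambda+2$ ends, and $\sum_i\ell_i\ge\ell$. Therefore ${\rm cost}(T)\ge\eta\Lambda$ and ${\rm cost}(T)\ge\eta\ell-\Lambda$. Together these give $(1+\eta)\,{\rm cost}(T)\ge\eta^2\ell$, which implies (11).

Now pair the edges of $S$ into bonds, leaving at most one unpaired edge in each block. The change of $|Y|$ is the number of unpaired edges ending outside $Y$ minus the number ending in $Y$. It is additive over the connected components formed by the bonds.

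Consider a component with $s$ variables and $m$ bonds, so that $s-1\le m<(1+\epsilon)s$. Opening $m-s+1$ suitable bonds leaves a tree. By (11), the component contributes at least $\eta^2s/2-2(m-s+1)$. This is at least $\eta^2s/4$ if $m=s-1$ or if $s\ge s_0$.

In the remaining case, $s<s_0$ and $m=s$. Then no adjacent block belongs to $Y$, and the contribution is at least $3s-2m=s$. Summing over the components proves (9). ∎

**Counting.** Admissibility is an intersection of decreasing events, each of $\mathbb P_p$-probability at least $1-p\ge1/2$. By Harris' inequality [20], decreasing events are positively correlated under a product measure. Using $1-q\ge{\rm e}^{-2q}$ for $q\le1/2$, Lemma 3 gives
$$\mathbb P_p(Y\text{ is admissible})\ge\exp(-Cp^2\chi N).\tag{12}$$

Subsets of admissible sets are admissible. The fraction $F(j)$ of admissible sets among those of size $j$ is therefore non-increasing. Since $pn=(2+o(1))w$, the Chernoff bound shows that the left side of (12) is at most ${\rm e}^{-pn/9}+F(w)$. As $p\chi\le\sqrt p$ is small, we conclude that $F(w)\ge\frac12\exp(-Cp^2\chi N)$.

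Take any $\xi$ such that $Y(\xi)$ is admissible and has size $w$. By (9) and $L\le\gamma N$, the extensions of $\xi$ with $w$ violated clauses have no $L$-neighbor of lower energy. Their $L$-neighbors of equal energy have the same $\xi$. These extensions thus form a nonempty union of $L$-states, and different $\xi$ give different states. By (8),
$$\mathcal N_L(e)\ge{\rm e}^{N\Sigma_0+o(N)}\binom nwF(w),$$
which is the second inequality in (3).

A single-flip path from one of these states to a lower energy must pass through a configuration with $|S|=\lfloor\gamma N\rfloor$. By (9), the energy there exceeds that of the state by at least $\eta^2\lfloor\gamma N\rfloor/2$. This completes the proof of Theorem 1. ∎

### C. The jump at $\alpha_{\rm d}$

Let $\alpha<\alpha_{\rm d}$. All but $o(N)$ clauses are deleted and have a light $\zeta_a$, and no $L$-state violates such a clause. Every state therefore has energy $o(N)$, and only ${\rm e}^{o(N)}$ vectors $y$ are possible. The bound (5) still holds, with $N_{\rm co},M_{\rm co}=o(N)$. This proves the first part of Theorem 2.

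Let $\alpha_{\rm d}<\alpha<\alpha_{\rm c}$. We have $R\le e^{3/2}$ and $\nu\asymp1$. After decreasing $e_*$ if necessary, (3) gives $N^{-1}\log\mathcal N_L(e_*)\ge\Sigma_0+e_*$. Choose $e_1\le e_*$, depending only on $k$, such that $\nu\psi(e_1/2\nu)\le e_*/2$. By (7), at most $\exp[N(\Sigma_0+e_*/2)]$ states have energy below $e_1N$. This proves the second part. ∎

## IV. On the energy of the cavity solutions

We now consider the zero-temperature cavity equations with $r\ge1$ steps and Parisi parameters $0<\mu_1\le\dots\le\mu_r<\infty$. The fields may take any real value. Both extensions of the 1RSB solution discussed in [1] are therefore included.

### A. The equations

A clause with coupling $J$ turns the fields $h_1,\dots,h_{k-1}$ into the bias
$$u=J\prod_j{\rm sign}(h_j)\,\min(1,|h_1|,\dots,|h_{k-1}|),$$
where ${\rm sign}(0)=0$. A variable turns the biases $u_1,\dots,u_l$ into the field $\sum_bu_b$. The energy shifts for a site, an edge and a clause of arity $m$ are
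$$\Delta_{\rm s}=\sum_b|u_b|-\Big|\sum_bu_b\Big|,\qquad \Delta_{\rm e}=|u|+|h|-|u+h|,$$
$$\Delta_m=2\min(1,|h_1|,\dots,|h_m|)\;\mathbf 1\Big\{J\prod_jh_j<0\Big\}.$$

A survey of depth $0$ is a real number. A survey of depth $j$ is a probability distribution over surveys of depth $j-1$. The order parameter is a law $P$ on surveys of depth $r$. It generates a chain $\omega_0\sim P$, $\omega_j\sim\omega_{j-1}$, which ends in the field $h=\omega_r$.

Different input fields come from independent chains. The couplings $J$ are uniform signs, the degree $l$ is Poisson with mean $k\alpha$, and both belong to level $0$. Let $\mathbb E_j$ denote the conditional expectation given the levels up to $j$. For a shift $\Delta\ge0$, define
$$X_r=\Delta,\qquad X_{j-1}=-\frac1{\mu_j}\log\mathbb E_{j-1}{\rm e}^{-\mu_jX_j},\qquad W=\prod_{j=1}^r{\rm e}^{-\mu_j(X_j-X_{j-1})}.$$
The reweighted average is $\langle\,\cdot\,\rangle_\Delta=\mathbb E[W\,\cdot\,]$. It leaves the law of level $0$ unchanged.

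Under $\langle\,\cdot\,\rangle_{\Delta_{\rm s}}$, put $\omega'_r=\sum_bu_b$. Let $\omega'_{j-1}$ be the conditional law of $\omega'_j$ given the levels up to $j-1$. We say that $P$ is a *solution* if $\omega_0'\sim P$. For $r=2$ and integer fields, these are the 2RSB equations of [1].

The free energy is $\phi=\mathbb EX_0^{\rm s}+\alpha\,\mathbb EX_0^{k}-k\alpha\,\mathbb EX_0^{\rm e}$, where the superscripts indicate the shift. The *energy* of the solution is
$$e=\langle\Delta_{\rm s}\rangle_{\Delta_{\rm s}}+\alpha\langle\Delta_k\rangle_{\Delta_k}-k\alpha\langle\Delta_{\rm e}\rangle_{\Delta_{\rm e}} .\tag{13}$$
Multiplying all shifts by a common factor and differentiating shows that $e=\phi+\sum_j\mu_j\partial_{\mu_j}\phi$ at fixed $P$. For $r=1$ this is the usual $\partial_\mu(\mu\phi)$. When $\phi$ is stationary in $\mu_2,\dots,\mu_r$, it is the energy that [3] assigns to the metastable states.

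**Theorem 3.** *Let $\alpha\ge\alpha_{\rm d}$, $r\ge1$ and $0<\mu_1\le\dots\le\mu_r<\infty$. Every solution satisfies*
$$e\le\alpha\Big[\frac{4\,{\rm e}^{k\alpha}}{k\alpha^2}\,(\alpha-\alpha_{\rm d})\Big]^{k/(2k-2)} .\tag{14}$$
*Suppose in addition that $\alpha<\alpha_{\rm c}$ and $r=1$, that the fields are integers and not almost surely zero, and that the surveys are symmetric under $h\to-h$. Then*
$$e\le2\alpha\,{\rm e}^{-2\mu_1}\le C(\alpha-\alpha_{\rm d}).\tag{15}$$

### B. Proof of Theorem 3

Let $\Gamma_m=\langle\mathbf 1\{\Delta_m=2\}\rangle_{\Delta_m}$. We bound $e$ by $\Gamma_k$, bound $\Gamma_{2k-2}$ by $\alpha-\alpha_{\rm d}$, and then compare the two.

**The energy is at most $2\alpha\Gamma_k$.** Reweighting by a sum of two shifts is the same as reweighting by one and then by the other. Indeed, by downward induction on $j$, the corresponding $X_j$ add. Now
$$\Delta_{\rm s}(u_0,\dots,u_l)=\Delta_{\rm s}(u_1,\dots,u_l)+\Delta_{\rm e}\Big(u_0,\sum_{b\ge1}u_b\Big).$$
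For a solution, the first reweighting turns $\sum_{b\ge1}u_b$ into a field generated by $P$. Size-biasing the Poisson degree then gives, for bounded $G$,
$$\Big\langle\sum_bG\Big(u_b,\sum_{b'\ne b}u_{b'}\Big)\Big\rangle_{\Delta_{\rm s}}=k\alpha\,\langle G(u,h)\rangle_{\Delta_{\rm e}} .\tag{16}$$
For a clause, let $u_i$ be the bias computed from the fields other than $h_i$. Since $\Delta_k=\Delta_{\rm e}(u_i,h_i)$, we also have
$$\langle G(u_i,h_i)\rangle_{\Delta_k}=\langle G(u,h)\rangle_{\Delta_{\rm e}} .\tag{17}$$

Put $G_1=|u|-u\,{\rm sign}(u+h)$ and $G_2=|h|-h\,{\rm sign}(u+h)$. Both lie in $[0,2]$, and their sum is $\Delta_{\rm e}$. For $G=G_1$, the sum in (16) equals $\Delta_{\rm s}$. Equations (13), (16) and (17) therefore give
$$e=\alpha\Big\langle\Delta_k-\sum_{i=1}^kG_2(u_i,h_i)\Big\rangle_{\Delta_k}.$$

Suppose that $0<\Delta_k<2$, so that $\Delta_k=2\min_i|h_i|$ and each $u_i$ is opposite in sign to $h_i$. If the minimum is attained once, that index has $|u_i|>|h_i|$ and $G_2=\Delta_k$. If it is attained at least twice, each such index has $u_i=-h_i$ and $G_2=\Delta_k/2$. The quantity being averaged can thus be positive only when $\Delta_k=2$, and
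$$e\le2\alpha\Gamma_k .\tag{18}$$

**Conflicts between two biases are rare.** The weight can be rewritten as
$$W=\exp\Big[-\mu_r\Delta+\mu_1X_0+\sum_{j=1}^{r-1}(\mu_{j+1}-\mu_j)X_j\Big].$$
All the $X_j$ are non-negative and the $\mu_j$ are ordered. Hence $W\ge1$ wherever $\Delta=0$.

Let $\rho$ be the probability that a field generated by $P$ is nonzero. The output field vanishes on each of two disjoint events.

- All biases vanish. Here $\Delta_{\rm s}=0$, so the reweighted probability is at least the original one, $\exp(-k\alpha\rho^{k-1})$.
- $l=2$ and $u_1=-u_2=\pm1$. For $l=2$, the shift $\Delta_{\rm s}$ is $\Delta_{2k-2}$ with $J=J_1J_2$. The reweighted probability is therefore $\frac12(k\alpha)^2{\rm e}^{-k\alpha}\,\Gamma_{2k-2}$.

For a solution it follows that
$$1-\rho\ge\exp(-k\alpha\rho^{k-1})+\tfrac12(k\alpha)^2{\rm e}^{-k\alpha}\,\Gamma_{2k-2} .\tag{19}$$
The definition of $\alpha_{\rm d}$ through (2) gives $1-\rho\le\exp(-k\alpha_{\rm d}\rho^{k-1})$ for all $\rho\in[0,1]$. The two exponentials differ by at most $k(\alpha-\alpha_{\rm d})$. Thus
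$$2\Gamma_{2k-2}\le\frac{4\,{\rm e}^{k\alpha}}{k\alpha^2}(\alpha-\alpha_{\rm d}).\tag{20}$$

**Comparison of $\Gamma_k$ and $\Gamma_{2k-2}$.** We show that $2\Gamma_m$ is the $m$-th moment of a random variable whose law does not depend on $m$. The expansion is of the kind used for multi-overlaps in interpolation bounds [21].

Set $\mu_0=0$ and $U_j=1-{\rm e}^{-\mu_jX_j}$. Let $V_j$ be ${\rm e}^{-\mu_jX_j}$ times the reweighted conditional probability of $\{\Delta_m=2\}$ given the levels up to $j$. Then $\Gamma_m=\mathbb EV_0$, and
$$U_r=\int_0^12\mu_r{\rm e}^{-2\mu_r\vartheta}\,\mathbf 1\{\Delta_m\ge2\vartheta\}\,d\vartheta,\qquad V_r={\rm e}^{-2\mu_r}\,\mathbf 1\{\Delta_m\ge2\}.$$
With $\theta=\mu_{j-1}/\mu_j\in[0,1]$, the recursion reads
$$U_{j-1}=1-(1-\mathbb E_{j-1}U_j)^{\theta},\qquad V_{j-1}=(\mathbb E_{j-1}V_j)\,(1-\mathbb E_{j-1}U_j)^{\theta-1}.$$

Both right-hand sides are convergent power series in $\mathbb E_{j-1}U_j$ with non-negative coefficients. A product of conditional expectations is an expectation over conditionally independent continuations of the chains. By induction, $\Gamma_m$ is a non-negative mixture of probabilities of the form
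$$\mathbb P\{\Delta_m^{(a)}\ge2\vartheta_a\ \text{for all }a\in\mathcal G\}.$$
Here the chains branch along a finite rooted tree of depth $r$ with nonempty leaf set $\mathcal G$, and each leaf carries a threshold $\vartheta_a\in(0,1]$. The weights of the mixture depend only on the $\mu_j$. Applying the same expansion to the constant shift $2$ shows that their total is one.

Let $q_i^a={\rm sign}(h_i^a)\,\mathbf 1\{|h_i^a|\ge\vartheta_a\}$ and $Z_a=J\prod_{i=1}^mq_i^a$. The indicator for the leaf $a$ equals $(Z_a^2-Z_a)/2$. Expand the product over leaves, and average over $J$ and over the $m$ independent inputs. The probability above becomes
$$2^{-|\mathcal G|}\sum_{S\subset\mathcal G,\ |S|\text{ even}}Q_S^m,\qquad Q_S=\mathbb E\prod_{a\in S}q_1^a\prod_{a\notin S}(q_1^a)^2 .$$
There are $2^{|\mathcal G|-1}$ even subsets. Hence $2\Gamma_m=\mathbb E\,Q^m$, where $Q=Q_S$ for a random tree and a uniformly random even subset $S$. Since $2k-2$ is even and at least $k$, Hölder's inequality gives
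$$2\Gamma_k\le(2\Gamma_{2k-2})^{k/(2k-2)} .$$
Together with (18) and (20), this proves (14).

**Symmetric 1RSB solutions.** Let $z={\rm e}^{-2\mu_1}$. Given level $0$, let $\Pi$ be the probability that all $m$ fields are nonzero. Then $\Delta_m$ equals $2$ with probability $\Pi/2$, and $0$ otherwise. So
$$\Gamma_m=\mathbb E\,\frac{z\Pi/2}{1-(1-z)\Pi/2}\in\big[\tfrac12z\rho^m,\ z\rho^m\big].$$
By (19), $\rho\le k\alpha\rho^{k-1}$. As $\rho>0$, this gives $\rho^{k-2}\ge1/(k\alpha)$. Now (20) yields $z\le C(\alpha-\alpha_{\rm d})$, and (18) yields $e\le2\alpha z$. This proves (15). ∎

## V. Conclusion

Just above the dynamical transition of random $k$-XORSAT, the metastable states and the cavity solutions occupy different ranges of energy. By Theorem 2, almost all states lie above $e_1(k)$. By Theorem 3, all solutions lie below $e_1(k)$ once $\alpha-\alpha_{\rm d}$ is small enough. Neither additional steps of replica symmetry breaking nor non-integer fields close this gap, and the bound is uniform in the number of steps.

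Of the two laws in (1), the linear one gives the scale at which the true complexity changes its behavior. The square-root law comes from a truncated expansion. Since $k/(2k-2)>1/2$, no solution realizes it close to $\alpha_{\rm d}$. By (15), the symmetric integer 1RSB solution has ceased to exist by an energy of order $\alpha-\alpha_{\rm d}$.

Several questions remain open. We have not proved that $N^{-1}\log\mathcal N_L(e)$ converges. Nor have we computed the coefficient of $e^{3/2}$ or the highest energy of a state. We do not know whether the exponent in (14) can be raised to one. Theorem 3 does not cover negative or unordered Parisi parameters, or the supersymmetry-breaking schemes used for marginal states [22]. Finally, our proofs rely on the linear structure of XORSAT, and they say nothing about $k$-SAT or about which states a local dynamics reaches.

## Appendix A: Explicit formulae for the blocks

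We prove Lemma 1. Differentiating (2) gives $d\log\alpha/d\log\lambda=\delta$. As a function of $\lambda$, $\delta$ has a strictly positive derivative and vanishes at the minimizer $\lambda_{\rm d}$. On the range $\alpha_{\rm d}<\alpha<\alpha_{\rm c}$ we thus have $\delta\asymp\lambda-\lambda_{\rm d}$ and $\alpha-\alpha_{\rm d}\asymp\delta^2$.

By (F1), the fraction of core slots occupied by links tends to $f$, and $c\le f<1/(k-1)$. Hence
$$D/N\to\lambda(1-{\rm e}^{-\lambda})(1-f)\asymp1,\qquad \nu=k^{-1}\lambda(1-{\rm e}^{-\lambda})(1-kf/2)\asymp1 .$$

Explore the block of a random free slot using (F2). Each clause that is reached has $k-1$ further slots, and each of them is a link with probability $f+o(1)$. The exploration converges to a branching process with offspring law ${\rm Bin}(k-1,f)$, whose mean is $1-\delta<1$. Its total progeny is finite, with law
$$\pi_j=\frac1j\,\mathbb P\{{\rm Bin}((k-1)j,f)=j-1\}.$$
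Stirling's formula gives $\pi_j\asymp j^{-3/2}{\rm e}^{-Ij}$. Here $I$ is $k-1$ times the relative entropy of a Bernoulli$(1/(k-1))$ law with respect to a Bernoulli$(f)$ law, so $I\asymp\delta^2$.

Two explorations from independent starting points are asymptotically independent. The empirical frequencies therefore converge in probability.

The same argument applies when we start from a random clause. It shows that only $o(N)$ clauses lie in blocks that are not trees. Consequently, $n$ equals $M_{\rm co}$ minus the number of links, up to $o(N)$. This is $\nu N+o(N)$.

Until it has visited a small positive fraction of the clauses, the exploration is dominated by a subcritical branching process. The size of the block of a random clause thus has an exponential tail, uniformly in $N$. It follows that $N^{-1}\sum_B|B|^2$ converges in probability to a finite limit. ∎

## Appendix B: First-moment estimates

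We condition on the degrees and on the blocks, and average over the matching of the $D$ edges with the free slots. Any $q\le D/2$ prescribed pairs belong to the matching with probability at most $(2/D)^q$.

### 1. Proof of Lemma 2

The bound on the number of edges follows from $\sum d_i^2=O(N)$ and the Cauchy–Schwarz inequality.

Let $K$ be a constant such that $\sum_i2^{d_i}\le KN$ and $\sum_Bm_B^2\le KN$. There are at most $(KN)^s/s!$ ways to choose $s$ variables and a subset of their edges. There are at most $(2m)^m$ ways to pair $2m$ edges. Each pair can be sent to two slots of a common block in at most $KN$ ways. The expected number of sets of $s$ variables carrying $m$ disjoint bonds is therefore at most
$$\frac{(KN)^s}{s!}\,(2m)^m(KN)^m\Big(\frac2D\Big)^{2m}\le\Big(\frac{K'N}s\Big)^s\Big(\frac{K'm}N\Big)^m$$
for a constant $K'$.

For $m=\lceil(1+\epsilon)s\rceil$ and small $s/N$, this is at most $[K''(s/N)^\epsilon]^s$, with another constant $K''$. The sum over $1\le s\le\gamma N$ tends to zero if $\gamma$ is small enough.

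For $m=s<s_0$, the expectation is $O(1)$. All degrees are $O(\log N)$, so w.h.p. these sets are adjacent to $o(N)$ blocks. ∎

### 2. Proof of Lemma 3

In this proof $C$ does not depend on $\epsilon_0$, while $C'$ may. Set
$$\kappa=1+\frac1D\sum_{B\text{ small}}m_B^2,\qquad\tau=\frac1D\sum_{B\text{ large}}m_B .$$
A tree block with $j$ clauses has $(k-2)j+2$ free slots. Summing (4), we find that w.h.p.
$$\kappa\le C\min(\sqrt t,\delta^{-1}),\qquad \tau\le Ct^{-1}\min(\sqrt t,\delta^{-1}).$$
Since $t=\epsilon_0/p$ and $\epsilon_0\le1$, this gives
$$\kappa\le C\chi,\qquad\kappa\sqrt p\le C\sqrt{\epsilon_0},\qquad\tau\le C'p\chi\le C'\sqrt p .\tag{21}$$
The number of large blocks is at most $\tau D+o(N)$, which proves the first assertion.

Consider the witnesses with $\ell$ legs. Root the tree at one of its variables, and order the edges of each variable in a fixed way. We obtain a plane tree with $s\le\ell-2$ internal vertices and $\ell$ leaves. There are at most $16^\ell$ such shapes, and at most $3^\ell$ ways to mark the legs.

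Given the marked shape, a witness is specified by the following data:

- the root variable, and the entry edge of each other variable (at most $D^s$ choices);
- two slots in a common small block for each bond (at most $(\kappa D)^{s-1}$ choices);
- slots in large blocks for the $g$ marked legs (at most $(\tau D)^g$ choices);
- slots in small blocks for the other $v$ marked legs.

The witness occurs with probability $p$ raised to the number of distinct blocks met by these last $v$ slots. Choose these slots one at a time. A slot in a new block contributes a factor $p$, and at most $ktv$ slots lie in blocks already used. The weighted number of choices is thus at most $(pD+ktv)^v$. This is at most $(2pD)^v$ if $\gamma_1$ is small.

The data prescribe $2(s-1)+g+v\le3\ell$ pairs of the matching, which is at most $D/2$ if $\gamma_1$ is small. Let $\Xi_\ell$ be the contribution of the witnesses with $\ell$ legs to the sum in Lemma 3. Multiplying the factors above and using $\kappa\ge1$,
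$$\mathbb E\,\Xi_\ell\le D\,C^\ell\kappa^{\ell-3}\max_{g}\ \tau^gp^{v}.\tag{22}$$

For $\ell=3$, the possible pairs $(g,v)$ are $(0,2)$, $(1,1)$ and $(2,1)$. By (21), $\mathbb E\,\Xi_3\le C'p^2\chi N$.

For $\ell\ge4$, the choice of $\eta$ gives $p^v\le2^\ell p^{(\ell-g)/2}$. Using $\tau\le C'\sqrt p$ and $g\le2$ in (22), we get
$$\mathbb E\,\Xi_\ell\le C'N\kappa p^2\,(2C\kappa\sqrt p)^{\ell-4}.$$
By (21), we can fix $\epsilon_0=\epsilon_0(k)$ such that $2C\kappa\sqrt p\le1/2$. From now on $C'$ depends only on $k$, and for all $\ell\ge3$,
$$\mathbb E\,\Xi_\ell\le C'2^{-\ell}p^2\chi N .$$

It remains to pass from expectations to high probability. Fix $\ell_0$. In a thin tree with at most $\ell_0$ legs, all variables have degree at most $\ell_0$, and all bonds lie in blocks with at most $kt$ slots. Each variable therefore belongs to boundedly many such trees. Exchanging two pairs of the matching changes $\sum_{\ell\le\ell_0}\Xi_\ell$ by a bounded amount, so this sum is within $o(N)$ of its mean w.h.p. [18].

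By Markov's inequality, $\sum_{\ell>\ell_0}\Xi_\ell$ exceeds $C'p^2\chi N$ with probability at most $2^{-\ell_0}$. As $\ell_0$ is arbitrary, $\sum_\ell\Xi_\ell\le3C'p^2\chi N$ w.h.p. ∎

## References

[1] A. Montanari, G. Parisi and F. Ricci-Tersenghi, J. Phys. A **37**, 2073 (2004); cond-mat/0308147.

[2] M. Mézard and G. Parisi, J. Stat. Phys. **111**, 1 (2003); cond-mat/0207121.

[3] A. Montanari and F. Ricci-Tersenghi, Eur. Phys. J. B **33**, 339 (2003); cond-mat/0301591.

[4] M. Mézard, F. Ricci-Tersenghi and R. Zecchina, J. Stat. Phys. **111**, 505 (2003).

[5] S. Cocco, O. Dubois, J. Mandler and R. Monasson, Phys. Rev. Lett. **90**, 047205 (2003).

[6] M. Ibrahimi, Y. Kanoria, M. Kraning and A. Montanari, Ann. Appl. Probab. **25**, 2743 (2015).

[7] D. Achlioptas and M. Molloy, Random Struct. Algorithms **46**, 197 (2015).

[8] G. Biroli and R. Monasson, Europhys. Lett. **50**, 155 (2000).

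[9] A. Pagnani, G. Parisi and M. Ratiéville, *Metastable configurations on the Bethe lattice*, cond-mat/0210305.

[10] P. Kaski, *Barriers and local minima in energy landscapes of stochastic local search*, cs/0611103.

[11] B. Placke, G. M. Sommers, N. P. Breuckmann, T. Rakovszky and V. Khemani, arXiv:2507.13342.

[12] G. M. Sommers and D. A. Huse, arXiv:2607.20421.

[13] A. Braunstein, L. Dall'Asta, G. Semerjian and L. Zdeborová, J. Stat. Mech. 053401 (2016).

[14] Z. Bartha, N. Sun and Y. Zhang, arXiv:1904.08891.

[15] OpenAI, *The Mézard–Parisi formula for diluted spin glasses*, preprint (2026); D. Panchenko, arXiv:2611.35973.

[16] M. Molloy, Random Struct. Algorithms **27**, 124 (2005).

[17] O. Dubois and J. Mandler, Proc. 43rd FOCS, 769 (2002); B. Pittel and G. B. Sorkin, Combin. Probab. Comput. **25**, 236 (2016).

[18] N. C. Wormald, *Models of random regular graphs*, in Surveys in Combinatorics (Cambridge University Press, 1999). We use the Azuma–Hoeffding bound for a function of a uniform matching that changes by a bounded amount under each exchange of two pairs.

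[19] S. Arora, C. Daskalakis and D. Steurer, Proc. 41st STOC, 3 (2009).

[20] T. E. Harris, Proc. Cambridge Philos. Soc. **56**, 13 (1960).

[21] S. Franz and M. Leone, J. Stat. Phys. **111**, 535 (2003); D. Panchenko and M. Talagrand, Probab. Theory Relat. Fields **130**, 319 (2004).

[22] A. Cavagna, I. Giardina and G. Parisi, Phys. Rev. Lett. **92**, 120603 (2004); T. De Chirico and L. Leuzzi, arXiv:2609.04006.
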